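\documentclass[aos,preprint]{imsart}
\RequirePackage{amsthm,amsmath,amsfonts,amssymb}
\RequirePackage[authoryear]{natbib}

\startlocaldefs
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sL}{\mathsf L}
\newcommand{\sF}{\mathsf F}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\endlocaldefs

\begin{document}
\begin{frontmatter}
\title{Gaussian-Channel Regularity under a Change of Units: Structure and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Flow Matching under a Change of Units}

\begin{abstract}
Guarantees for flow matching rely on Lipschitz bounds for the population
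velocity. We ask whether these bounds survive a linear change of the units
in which the data are recorded. In fixed dimension they do. The velocity has
bounded spatial derivatives of orders $1,\ldots,r$ if and only if the target
density is $e^{-U+a}$, with $U$ smooth and uniformly convex and $a$ in the
Zygmund class of order $r$. For $r\geq2$ this is exactly Gaussian-channel
regularity, which was previously known only to be sufficient. In high
dimension $d$ there is a sharp threshold. If the velocity is $L$-Lipschitz
and the linear map has condition number $\kappa$, the worst resulting
Lipschitz constant has order $\min\{d,(\kappa_L-\kappa)_+^{-1}\}$, where
$\kappa_L=(L+1)/(L-1)$. The worst Lipschitz constant of the flow map is
$O(1)$, $e^{\Theta(\sqrt d)}$ or $e^{\Theta(d)}$ according as $\kappa$ is
below, at or above $\kappa_L$. Regularity can also be lost on typical inputs.
We construct targets with dimension-free regularity constants for which,
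after a fixed rescaling of some coordinates, every $M$-Lipschitz field has
excess flow matching risk at least $cd/M$, for $1\leq M\leq c\sqrt d$.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Flow matching learns a velocity field that carries a standard Gaussian to
a target distribution \citep{lipman,liu}. Errors in that field are propagated
to the generated law by Gronwall's inequality, so the spatial Lipschitz
constant of the velocity appears in an exponent. \citet{ghjz} introduced
Gaussian-channel regularity of order $r$, or GCR$(r)$, to control this constant
and the higher spatial derivatives. Under GCR$(r)$ they obtain the
Wasserstein-2 rate $n^{-r/(d+2r)}$, up to logarithms, by least squares over
a sieve of uniformly Lipschitz networks.

GCR is a condition on observations of the target in \emph{isotropic}
Gaussian noise. As \citet{ghjz} point out, it is therefore invariant under
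rotations. Data are also routinely standardized or whitened before training,
and these maps are not rotations. Isotropic noise added to $AY$ amounts to
anisotropic noise added to $Y$, about which the definition says nothing.
Can a regular target become irregular because one of its coordinates is
measured in a different unit?

There are two parts to this question. The first is whether regularity is
preserved at all. Answering it requires a description of the regular targets
that does not mention the channel. The second is how the constants change,
and in particular whether dimension-free constants stay dimension-free.

\smallskip\noindent
We answer both parts in three results.
\begin{itemize}
\item \textit{An intrinsic description of the regular targets.}
GCR$(r)$ is necessary as well as sufficient for spatial regularity of order
$r$. Both hold exactly for Zygmund perturbations of smooth, strongly
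log-concave laws (Theorem \ref{thm:structure}). In fixed dimension the class
is thus affinely invariant.

\item \textit{A critical condition number.}
For targets with an $L$-Lipschitz velocity, linear maps of condition number
$\kappa$ preserve dimension-free bounds if and only if
\[
 (L-1)(\kappa-1)<2 .
\]
We find the exact order of the worst case on both sides of this threshold
and on it, for the velocity and for the flow map
(Theorem \ref{thm:threshold}). Rescaling a single coordinate attains it.

\item \textit{A lower bound in mean square.}
A large Lipschitz constant might come from inputs that are almost never
seen. We show that a rescaling can also place the velocity far, in the flow
matching risk itself, from every field with a dimension-free Lipschitz
constant (Theorem \ref{thm:risk}).
\end{itemize}

Section \ref{sec:model} fixes notation and Section \ref{sec:main} states the
theorems. They are proved in Sections \ref{sec:structure},
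\ref{sec:threshold} and \ref{sec:risk}. Section \ref{sec:related} discusses
earlier results and the origin of our tools.

\section{Model and regularity conditions}\label{sec:model}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm
of a matrix or multilinear form, and $\gamma_d=N(0,I_d)$. The law of $AY$ for
$Y\sim p$ is $A_\#p$.

\subsection{The interpolation and its posteriors}
Let $p$ be any probability measure on $\R^d$. For $\Lambda\succ0$ put
\[
 K(\Lambda,b)=\log\int e^{b^\top y-y^\top\Lambda y/2}\,p(dy),\qquad
 \Pi_{\Lambda,b}(dy)=e^{b^\top y-y^\top\Lambda y/2-K(\Lambda,b)}\,p(dy).
\]
The mean and covariance of $\Pi_{\Lambda,b}$ are $m_{\Lambda,b}=\nabla_bK$ and
$\Sigma_{\Lambda,b}=D_b^2K$. A scalar $\lambda$ stands for $\lambda I$, and
$\lambda=0$ is allowed when the integrals converge. Let $\ell_h$ be the log
density of $p*N(0,h^2I)$.

Take independent $Y\sim p$ and $Z\sim\gamma_d$, and set $X_t=tY+(1-t)Z$.
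Throughout, the parameters $t\in(0,1)$, $s$, $h$ and $\lambda$ are linked by
\[
 s=1-t,\qquad h=s/t,\qquad \lambda=h^{-2}.
\]
Given $X_t=x$, the law of $Y$ is $\Pi_{\lambda,b}$ with $b=tx/s^2$. The
population velocity is
$v^*(t,x)=\E[Y-Z\mid X_t=x]=(m_{\lambda,b}-x)/s$, and the last expression
needs no moment assumption. Differentiation and Tweedie's formula give
\begin{gather}
 \lambda\Sigma_{\lambda,b}=tI+ts\,D_xv^*(t,x),\label{eq:jac}\\
 m_{\lambda,\lambda z}=z+h^2\nabla\ell_h(z),\qquad
 v^*(t,x)=\frac xt+\frac ht\nabla\ell_h(x/t).\label{eq:tweedie}
\end{gather}
Define $\sL(p)=\sup_{t,x}\|D_xv^*(t,x)\|$. For example, $\sL(\gamma_d)=1$.
By \eqref{eq:jac},
\begin{equation}\label{eq:near}
 \sL(p)\leq L\quad\Longrightarrow\quad
 \|\lambda\Sigma_{\lambda,b}-I\|\leq(L+1)s .
\end{equation}
In that case $p$ is not carried by a hyperplane, so all tilted covariances
are invertible. Moreover, \eqref{eq:jac} shows that
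\begin{equation}\label{eq:beta}
 D_xv^*\preceq LI\iff \Sigma_{\lambda,b}^{-1}-\lambda I\succeq-\beta I,
 \qquad
 \beta:=\lambda-\frac{\lambda}{t(1+Ls)}=\frac{t(Lt-1)}{s(1+Ls)}.
\end{equation}
For fixed $L$ we regard $\beta$ as a function of $\lambda$.

\subsection{Gaussian-channel regularity and Zygmund classes}
Following \citet{ghjz}, a density satisfies GCR$(r)$, for an integer $r\geq2$,
if $K(0,\cdot)$ is finite and
\begin{alignat}{2}
 \|\Sigma_{\lambda,b}\|&\leq C_{\rm low},
   &\qquad&0\leq\lambda\leq1,\quad b\in\R^d,\label{eq:low}\\
 |\nabla\ell_h(z)|&\leq H_1(1+|z|),&&0<h\leq1,\quad z\in\R^d,\label{eq:score}\\
 h\|D^k\ell_h\|_\infty&\leq H_k,&&0<h\leq1,\quad 2\leq k\leq r+1.
   \label{eq:weighted}
\end{alignat}
The \emph{GCR constants} are these numbers and a bound on $|\E Y|$.
Equations \eqref{eq:jac} and \eqref{eq:tweedie} give
$\sL(p)\leq2+4\max\{C_{\rm low},H_2\}$.

For an integer $r\geq1$, the Zygmund class $\mathcal C^r$ consists of the
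functions $a\in C^{r-1}(\R^d)$ whose derivatives of orders $0,\ldots,r-1$ are
bounded and which satisfy
\[
 \|D^{r-1}a(y+u)-2D^{r-1}a(y)+D^{r-1}a(y-u)\|\leq C|u|.
\]
Such a function is a sum $\sum_{j\geq0}a_j$ of smooth functions with
$\|D^ka_j\|_\infty\leq C_k2^{j(k-r)}$ for all $k\geq0$ \citep{triebel}.

\subsection{Standard inequalities}
Let $\nu\propto e^{-W}$ have finite second moments, with $D^2W$ bounded, and
let $f$ be a smooth Lipschitz map. Then
\begin{equation}\label{eq:bl}
 (\E_\nu Df)(\E_\nu D^2W)^{-1}(\E_\nu Df)^\top\preceq\Cov_\nu(f)
 \preceq\E_\nu\{Df\,(D^2W)^{-1}Df^\top\}.
\end{equation}
The left inequality is the Cram\'er--Rao bound. The right one requires
$D^2W\succ0$ and is due to \citet{bl}. If $D^2W\succeq\alpha I$, every
$1$-Lipschitz function is sub-Gaussian with variance proxy $1/\alpha$
\citep{bgl}. Finally, if $\Sigma_{\lambda,b}\preceq BI$ for all $b$,
integrating this Hessian bound shows that $\Pi_{\lambda,b}$ is sub-Gaussian
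with proxy $B$. Its cumulants therefore obey
\begin{equation}\label{eq:cum}
 \|D_b^kK(\lambda,b)\|\leq C_kB^{k/2},\qquad k\geq2,
\end{equation}
with $C_k$ independent of $d$.

\section{Structure and stability theorems}\label{sec:main}
The first theorem makes no prior assumption on the target.

\begin{theorem}[Characterization of regular targets]\label{thm:structure}
Let $p$ be a probability measure on $\R^d$ and let $r\geq1$ be an integer.
The following are equivalent.
\begin{enumerate}
\item[(i)] $\sup_{t,x}\|D_x^kv^*(t,x)\|<\infty$ for $1\leq k\leq r$.
\item[(ii)] $p$ has a density $e^{-U+a}$, where $a\in\mathcal C^r$,
$U\in C^\infty$, $D^2U\succeq\alpha I$ for some $\alpha>0$, and each derivative
of $U$ of order at least two is bounded.
\item[(iii)] $K(0,\cdot)$ is finite, and \eqref{eq:low} and
\eqref{eq:weighted} hold.
\end{enumerate}
For $r\geq2$ they are also equivalent to GCR$(r)$. If they hold and
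$\sL(p)\leq L$ with $L\geq1$, one may take
\begin{equation}\label{eq:explicit}
 \alpha=1/(4L^2),\qquad\|a\|_\infty\leq4L^2d .
\end{equation}
\end{theorem}

\textit{Consequences in fixed dimension.}
Condition (ii) is preserved by invertible affine maps, and by forming
normalized products $p_1^{c_1}p_2^{c_2}$ with $c_1,c_2>0$. So is GCR$(r)$.
The score condition \eqref{eq:score} is redundant. Bounds on two spatial
derivatives of the velocity already imply the temporal Lipschitz bound and
the local time analyticity of \citet[Theorem 4.1]{ghjz}. A GCR$(2)$ density
need not be twice differentiable anywhere, as
$a(y)=\sum_j4^{-j}\cos(2^jy_1)$ shows.

To follow the constants, let $\sF(p)$ be the Lipschitz constant of the
time-one flow map of $v^*$. This map is well defined when $\sL(p)<\infty$.
Indeed, $p$ then has all moments by (ii), and $\E v^*(t,X_t)=\E Y$ bounds
$v^*(t,0)$. Set
\[
 \sL_d(L,\kappa)=\sup\sL(A_\#p),\qquad \sF_d(L,\kappa)=\sup\sF(A_\#p).
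\]
Both suprema are over all $p$ on $\R^d$ with $\sL(p)\leq L$ and all
$d\times d$ matrices $A$ with singular values in $[1/\kappa,1]$.

\begin{theorem}[Critical condition number]\label{thm:threshold}
Fix $L>1$ and $\bar\kappa\geq1$, and let $\kappa_L=(L+1)/(L-1)$. Uniformly in
$d\geq1$ and $1\leq\kappa\leq\bar\kappa$,
\begin{equation}\label{eq:main}
 \sL_d(L,\kappa)\asymp\min\{d,(\kappa_L-\kappa)_+^{-1}\},
\end{equation}
where $0^{-1}=\infty$. For fixed $\kappa$, as $d\to\infty$,
\begin{equation}\label{eq:flow}
 \log\sF_d(L,\kappa)=
 \begin{cases}O(1),&\kappa<\kappa_L,\\
 \Theta(\sqrt d),&\kappa=\kappa_L,\\
 \Theta(d),&\kappa>\kappa_L.\end{cases}
\end{equation}
The lower bounds that grow with $d$ are attained by
$A=\operatorname{diag}(1,\ldots,1,1/\kappa)$ and by smooth targets whose
GCR$(r)$ constants are independent of $d$ for every $r$.
\end{theorem}

For instance, halving one coordinate can turn a $3$-Lipschitz velocity into
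one whose Lipschitz constant has order $d$. It cannot do so if $L<3$.
Above the threshold, $A_\#p$ is still an $e^L$-Lipschitz image of $\gamma_d$,
since one may compose the original flow map with $A$. The map that flow
matching itself selects can be exponentially worse.

The last theorem concerns the excess risk
\[
 \mathcal E(v;p)=\int_0^1\E|v(t,X_t)-v^*(t,X_t)|^2\,dt,
\]
where $X_t$ and $v^*$ are those of the target $p$.

\begin{theorem}[Excess risk after rescaling]\label{thm:risk}
There are absolute constants $L,\kappa,c>0$ and, for all large $d$, a smooth
density $p_d$ and a diagonal matrix $A_d$ with diagonal entries in
$\{1,1/\kappa\}$ such that the following hold.
\begin{enumerate}
\item[(a)] $\sL(p_d)\leq L$, and for every $r\geq2$ the density $p_d$ satisfies
GCR$(r)$ with constants independent of $d$.
\item[(b)] If $1\leq M\leq c\sqrt d$, every measurable field with
$\sup_t\Lip v(t,\cdot)\leq M$ satisfies
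\[
 \mathcal E(v;(A_d)_\#p_d)\geq cd/M .
\]
\end{enumerate}
\end{theorem}

In this example the zero field has excess risk at most $2d$. A sieve with a
dimension-free Lipschitz bound therefore retains a fixed fraction of the
trivial error, whatever its size and the number of observations. In the
original units an $L$-Lipschitz field has no excess risk.

\section{Structure of regular targets}\label{sec:structure}
\subsection{Posterior estimates}
The first lemma passes covariance bounds from an isotropic precision to a
smaller one. Its hypothesis $\Lambda\succ\beta_-I$ is the criterion of
\citet{brunahan}.

\begin{lemma}[Comparison of channels]\label{lm:compare}
Let $0\prec\Lambda\preceq\lambda I$.
\begin{enumerate}
\item[(a)] If $\Sigma_{\lambda,b}\succeq cI$ for all $b$, the same holds for
$\Sigma_{\Lambda,b}$.
\item[(b)] If $-\beta_-I\preceq\Sigma_{\lambda,b}^{-1}-\lambda I\preceq\beta_+I$
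for all $b$, with $\beta_+=\infty$ allowed, and $\Lambda\succ\beta_-I$, then
$-\beta_-I\preceq\Sigma_{\Lambda,b}^{-1}-\Lambda\preceq\beta_+I$ for all $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S=(\lambda I-\Lambda)^{1/2}$. Since $e^{|Sy|^2/2}=\int e^{g^\top Sy}\gamma_d(dg)$,
the law $\Pi_{\Lambda,b}$ is the mixture of $\Pi_{\lambda,b+Sg}$ over
$g\sim\nu\propto e^{-W}$, where $W(g)=|g|^2/2-K(\lambda,b+Sg)$. Write $m$ and
$\Sigma$ for the mean and covariance of the component. Then
$\Sigma_{\Lambda,b}=\E_\nu\Sigma+\Cov_\nu(m)$, which gives (a).

In (b), $Dm=\Sigma S$, and $D^2W=I-S\Sigma S$ is uniformly positive because
$\|S\|^2<\lambda-\beta_-$. Apply \eqref{eq:bl} and the identity
$\Sigma+\Sigma S(I-S\Sigma S)^{-1}S\Sigma=(\Sigma^{-1}-S^2)^{-1}$ to obtain
\[
 \{(\E_\nu\Sigma)^{-1}-S^2\}^{-1}\preceq\Sigma_{\Lambda,b}
 \preceq\E_\nu(\Sigma^{-1}-S^2)^{-1}.
\]
The assumed bounds on $\Sigma$ now give the claim.
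\end{proof}

\begin{lemma}[Bounded perturbations]\label{lm:bounded}
If $p=e^{-U+a}$ with $D^2U\succeq\alpha I$, then
$\|\Sigma_{\Lambda,b}\|\leq(2+8\|a\|_\infty)/\alpha$ for all $\Lambda\succeq0$ and $b$.
\end{lemma}
\begin{proof}
Let $\nu$ be the same tilt of $e^{-U}$, with mean $\bar y$. For a unit vector $e$,
put $f(y)=\alpha\{e^\top(y-\bar y)\}^2/4$. Sub-Gaussianity gives
$\E_\nu e^f\leq\sqrt2$. By the variational formula for relative entropy,
\[
 \E_{\Pi_{\Lambda,b}}f\leq\mathrm{KL}(\Pi_{\Lambda,b}\|\nu)+\log\sqrt2
 \leq2\|a\|_\infty+1/2. \qedhere
\]
\end{proof}

\begin{lemma}[Smooth potentials]\label{lm:smooth}
Let $p\propto e^{-V}$, where $V$ is smooth and $\|D^kV\|_\infty\leq B$ for
$2\leq k\leq r+1$. If $Bh\leq B_0$ and $Bh^2\leq1/2$, then
$\|D^k\ell_h\|_\infty\leq B+C$ for the same $k$, where $C$ depends only on $r$
and $B_0$.
\end{lemma}
\begin{proof}
We use the cumulant expansion of \citet{ghjz}. For unit directions
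$e_1,\ldots,e_k$, differentiating $\log\E e^{-V(z+hZ)}$ gives
\[
 D_{e_1}\cdots D_{e_k}\ell_h(z)
 =\sum_{\mathcal J}\operatorname{Cum}\bigl(-D_{e_J}V(Y):J\in\mathcal J\bigr).
\]
The sum is over partitions $\mathcal J$ of $\{1,\ldots,k\}$, $D_{e_J}$
differentiates in the directions indexed by $J$, and cumulants are taken under
$\Pi_{\lambda,\lambda z}$. The one-block term is at most $B$ in absolute value.
In every other term each argument is $B$-Lipschitz and may be centered.
The posterior potential has Hessian at least $I/(2h^2)$, so these arguments
are sub-Gaussian with proxy $2B_0^2$. Such terms are bounded by $C$.
\end{proof}

\begin{corollary}[Dimension-free membership]\label{cor:member}
Let $p\propto e^{-V}$ with $V$ smooth and even and $K(0,\cdot)$ finite. Suppose
$\|D^kV\|_\infty\leq B$ for $2\leq k\leq r+1$ and
$\|\Sigma_{\lambda,b}\|\leq B$ for all $\lambda\geq0$ and $b$. Then $p$
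satisfies GCR$(r)$ with constants depending only on $r$ and $B$.
\end{corollary}
\begin{proof}
Lemma \ref{lm:smooth} bounds $D^k\ell_h$ for small $h$, and
\eqref{eq:tweedie} and \eqref{eq:cum} bound it for the remaining $h\leq1$.
Evenness gives $\E Y=0$ and $\nabla\ell_h(0)=0$, so the Hessian bound implies
\eqref{eq:score}.
\end{proof}

\subsection{Proof of the characterization}
The main task is to recover the potential from the velocity. The functions
$-\ell_h$ are unsuitable, since they do not converge uniformly even for a
Gaussian target. We use a Legendre transform of $K$ instead.

\begin{proof}[Proof of Theorem \ref{thm:structure}]
In this proof unnamed constants may depend on $p$, $d$ and $r$. Steps 1--3
assume (i), with $\sL(p)\leq L$ and $L\geq1$.

\textit{Step 1: A flow of potentials.}
By \eqref{eq:near} there is $\lambda_1\geq1$ such that
$\|\lambda\Sigma_{\lambda,b}-I\|\leq1/2$ for $\lambda\geq\lambda_1$.
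Lemma \ref{lm:compare}(a) gives $\Sigma_{\lambda,b}\succeq I/(2\lambda_1)$ for
$0<\lambda\leq\lambda_1$. Hence $b\mapsto m_{\lambda,b}$ is a diffeomorphism of
$\R^d$ for each $\lambda>0$. Denote its inverse by $b_\lambda(y)$, and define
the smooth function
\[
 \Gamma_\lambda(y)=\sup_b\{b^\top y-K(\lambda,b)\}-\frac\lambda2|y|^2
                  +\frac d2\log\frac{2\pi}\lambda .
\]
The supremum is attained at $b=b_\lambda(y)$, where
$\partial_\lambda K=-(|y|^2+\tr\Sigma_{\lambda,b})/2$. At this $b$,
\begin{equation}\label{eq:gamma}
 \nabla\Gamma_\lambda=b-\lambda y,\qquad
 D^2\Gamma_\lambda=\Sigma_{\lambda,b}^{-1}-\lambda I,\qquad
 \partial_\lambda\Gamma_\lambda=\frac{\tr(\lambda\Sigma_{\lambda,b}-I)}{2\lambda}.
\end{equation}
Since $s\leq\lambda^{-1/2}$, \eqref{eq:near} gives
$|\partial_\lambda\Gamma_\lambda|\leq(L+1)d\lambda^{-3/2}/2$. Thus
$\Gamma_\lambda$ converges uniformly, as $\lambda\to\infty$, to a continuous
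function $V$, and
\begin{equation}\label{eq:uniform}
 \|\Gamma_\lambda-V\|_\infty\leq(L+1)d\,h .
\end{equation}

\textit{Step 2: The convex part and the density.}
Let $\lambda_0=(2L-1)^{-2}$, which corresponds to $t=1/(2L)$. Set
$U=\Gamma_{\lambda_0}$ and $a=U-V$. By \eqref{eq:beta} and \eqref{eq:uniform},
\[
 D^2U\succeq-\beta(\lambda_0)I=\frac{I}{4L^2-1},\qquad
 \|a\|_\infty\leq(L+1)(2L-1)d .
\]
This gives \eqref{eq:explicit} and shows that $V$ is bounded below.
Legendre duality yields
\[
 -\ell_h(z)=\inf_y\{\Gamma_\lambda(y)+\lambda|y-z|^2/2\}.
\]
By \eqref{eq:uniform} the right side converges to $V(z)$ locally uniformly.
Since $e^{\ell_h}$ converges weakly to $p$, the measure $p$ has density
$e^{-V}=e^{-U+a}$.

\textit{Step 3: Smoothness.}
For $\lambda_0\leq\lambda\leq\lambda_1$ the covariances are bounded above and
below. By \eqref{eq:cum} and the inverse function theorem, each derivative of
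$b_\lambda$ of positive order is uniformly bounded. By \eqref{eq:gamma}, $U$ has
bounded derivatives of each order at least two, and $U-\Gamma_{\lambda_1}$ has
bounded derivatives of every order.

Let $\lambda\geq\lambda_1$. Assumption (i) and \eqref{eq:tweedie} give
$\|D^k\ell_h\|_\infty\leq C/h$ for $2\leq k\leq r+1$. The Jacobian of
$z\mapsto z+h^2\nabla\ell_h(z)$ is within $1/2$ of $I$, and its derivatives of
orders $2,\ldots,r$ are $O(h)$. Its inverse $z(y)$ therefore has uniformly
bounded derivatives of orders $1,\ldots,r$. In this notation
\eqref{eq:gamma} reads
\[
 \nabla\Gamma_\lambda(y)=-\nabla\ell_h(z(y)),\qquad
 \partial_\lambda\Gamma_\lambda(y)=\tfrac12h^4\Delta\ell_h(z(y)).
\]
The chain rule gives $\|D^{r+1}\Gamma_\lambda\|_\infty\leq C/h$ and
$\|D^k\partial_\lambda\Gamma_\lambda\|_\infty\leq C\lambda^{-3/2}$ for
$k\leq r-1$. Integrating the latter bound shows that $V\in C^{r-1}$ and
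$\|D^k(\Gamma_\lambda-V)\|_\infty\leq Ch$ for $k\leq r-1$. In particular, $a$
has bounded derivatives through order $r-1$.

Now write $a=(U-\Gamma_\lambda)+(\Gamma_\lambda-V)$. The second difference of
$D^{r-1}a$ with increment $u$ is at most $C(|u|^2/h+h)$. For small $|u|$ take
$h=|u|$, and for the other $u$ use boundedness. Hence $a\in\mathcal C^r$, and
(ii) holds.

\textit{Step 4: From (ii) to (iii).}
The moment generating function is finite, and Lemma \ref{lm:bounded} bounds
all tilted covariances. This gives \eqref{eq:low}. With \eqref{eq:cum} it also
gives \eqref{eq:weighted} for $h$ bounded away from zero.

For small $h$ let $a^h=\sum_{2^j\leq1/h}a_j$. Then $\|a-a^h\|_\infty\leq Ch^r$
and $\|D^k(U-a^h)\|_\infty\leq C/h$ for $2\leq k\leq r+1$.
Lemma \ref{lm:smooth}, with $B=C/h$, proves \eqref{eq:weighted} at this $h$
for the density proportional to $e^{-U+a^h}$. Under any posterior of that
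density at noise $h$, with mean $\bar y$, the variable $(Y-\bar y)/h$ has
bounded moments of each order. The corresponding posterior of $p$ differs by
a density factor $1+O(h^r)$. The moments and cumulants of $(Y-\bar y)/h$ thus
change by $O(h^r)$. By \eqref{eq:tweedie}, $D^k\ell_h$ changes by
$O(h^{r-k})$, which is $O(1/h)$ for $2\leq k\leq r+1$.

\textit{Step 5: The remaining implications.}
Under (iii), statement (i) follows from \eqref{eq:tweedie} for $t\geq1/2$ and
from \eqref{eq:cum} for $t\leq1/2$. GCR$(r)$ contains (iii), so it remains to
derive \eqref{eq:score} from (ii) when $r\geq2$. In that case $\nabla V$ grows
at most linearly, and $\nabla\ell_h(z)=-\E_{\Pi_{\lambda,\lambda z}}\nabla V(Y)$.
This posterior is within a constant factor of the law proportional to
$e^{-U(y)-\lambda|y-z|^2/2}$. The mode of the latter is $O(1+|z|)$, because
the proximal map of $U$ is nonexpansive and fixes the minimizer of $U$. Its
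second moment about the mode is at most $d/\alpha$. This proves
\eqref{eq:score}.
\end{proof}

\section{Linear maps and the critical condition number}\label{sec:threshold}
In this section constants may depend on $L$ and $\bar\kappa$, but never on $d$.
Let $t_*=(L+1)/(2L)$. The corresponding precision is $\lambda_*=\kappa_L^2$,
and $\beta(\lambda_*)=1$. The argument is governed by
\[
 g(t)=\lambda/\kappa^2-\beta(\lambda),
\]
the smallest precision available after the linear map minus the negative
curvature that \eqref{eq:beta} permits. Since
$t(1+Ls)=(L+1)^2/(4L)-L(t-t_*)^2$, on compact subintervals of $(0,1)$ we have
\begin{equation}\label{eq:g}
 g(t)-\lambda(\kappa^{-2}-\kappa_L^{-2})\asymp(t-t_*)^2 .
\end{equation}

\subsection{Upper bounds}
\begin{proposition}\label{prop:upper}
Let $\sL(p)\leq L$, let $A$ have singular values in $[1/\kappa,1]$, and let
$v^A$ be the velocity of $A_\#p$. Put $t_0=1/(2L)$ and
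$t_1=1-\{4\bar\kappa^2(L+1)\}^{-1}$. Then $D_xv^A\succeq-CI$ everywhere, and
\[
 \|D_xv^A(t,x)\|\leq C+C\min\{d,g(t)_+^{-1}\}\,\mathbf 1_{[t_0,t_1]}(t).
\]
\end{proposition}
\begin{proof}
The posterior covariances of $A_\#p$ at precision $\lambda$ are
$\Sigma^A=A\Sigma_{\Lambda,b}A^\top$, where $\Lambda=\lambda A^\top A$ lies
between $\lambda I/\kappa^2$ and $\lambda I$. Thus
\begin{equation}\label{eq:transform}
 (\Sigma^A)^{-1}-\lambda I=A^{-\top}(\Sigma_{\Lambda,b}^{-1}-\Lambda)A^{-1}.
\end{equation}
By \eqref{eq:jac}, $D_xv^A\succeq-I/s$, which gives the lower bound for
$t\leq t_1$.

If $t\leq t_0$, then $\beta<0$. Lemma \ref{lm:compare}(b) and
\eqref{eq:transform} give $(\Sigma^A)^{-1}-\lambda I\succeq-\beta I$, that is,
$D_xv^A\preceq LI$.

If $t\geq t_1$, then \eqref{eq:near} gives
$\|\Sigma_{\lambda,b}^{-1}-\lambda I\|\leq2(L+1)s\lambda\leq\lambda/(2\kappa^2)$.
The same lemma bounds the norm of \eqref{eq:transform} by
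$2\kappa^2(L+1)s\lambda\leq\lambda/2$. Hence $\|\lambda\Sigma^A-I\|\leq Cs$, and
$\|D_xv^A\|\leq C$ by \eqref{eq:jac}.

On $[t_0,t_1]$ it suffices to bound $\|\Sigma^A\|\leq\|\Sigma_{\Lambda,b}\|$.
Theorem \ref{thm:structure} with $r=1$ and Lemma \ref{lm:bounded} give the
bound $Cd$. When $g(t)>0$, Lemma \ref{lm:compare}(b) also gives
$\Sigma_{\Lambda,b}^{-1}\succeq\Lambda-\beta I\succeq g(t)I$.
\end{proof}

\subsection{Construction of an extremal target}
We build a law of $(\xi,\zeta)\in\R^{d-1}\times\R$ whose potential is concave
in $\zeta$ over a range of order $\sqrt d$, but only where $|\xi|$ is unusually
small. A posterior visits this region only if $\xi$ is observed precisely.
An isotropic channel then observes $\zeta$ precisely too, which offsets the
concavity. After rescaling it no longer does. To reach $\kappa=\kappa_L$, we
must saturate \eqref{eq:beta} up to $O(1/d)$ throughout that range. We arrange
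this by a Legendre transform in $|\xi|^2$.

The formula in \eqref{eq:beta} shows that $\beta\geq-1/L$ everywhere and that
$\beta'>0$ where $t>1/L$. Since $\beta(\lambda_*)=1<\lambda_*$, we can fix
$\lambda_-<\lambda_*<\lambda_+$ with
\[
 \beta(\lambda_-)\geq1/2,\qquad\beta(\lambda_+)<\lambda_- .
\]
Choose $\chi\in C_c^\infty((\lambda_-,\lambda_+))$ with $0\leq\chi\leq1+\beta$
and $\chi=1+\beta$ near $\lambda_*$. Choose an even $w\in C_c^\infty(\R)$ with
\[
 w''=-1\ \text{ on }[-1,1],\qquad-1\leq w''\leq(L-1)/(2\|\chi\|_\infty).
\]
Such a $w$ is obtained by twice integrating an even function with integral
zero. For small $\eta>0$ and $0\leq\theta\leq1/2$, define
\begin{align*}
 \Psi(\lambda,u)&=\tfrac12+\tfrac12\log(1+\lambda)
      +\eta(1-\theta)\chi(\lambda)w(u/\sqrt\eta),&&\lambda>-1,\\
 P(\rho,u)&=\tfrac12\log\rho+\max_{\lambda>-1}\{\Psi(\lambda,u)-(1+\lambda)\rho/2\},
      &&\rho>0 .
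\end{align*}
For small $\eta$ we have $\Psi_{\lambda\lambda}<0$, so the maximizer
$\hat\lambda(\rho,u)$ is unique and smooth. If $1/\rho-1$ lies outside the
support of $\chi$, or $u/\sqrt\eta$ outside that of $w$, then
$\hat\lambda=1/\rho-1$ and $P=0$. Thus $P$ is compactly supported in
$\{0<\rho\leq\bar\rho\}$, where $\bar\rho<1/(1+\lambda_-)$ does not depend
on $\eta$.

As a function of $(\rho,u/\sqrt\eta,\eta,\theta)$, $P$ is smooth up to $\eta=0$.
It vanishes there, with $\eta$-derivative $(1-\theta)\chi(1/\rho-1)w$.
Consequently, uniformly in $\theta$,
\begin{equation}\label{eq:Psize}
\begin{gathered}
 P,\ P_\rho,\ P_{\rho\rho}=O(\eta),\qquad P_{\rho u}=O(\sqrt\eta),\\
 P_{uu}=(1-\theta)\chi(1/\rho-1)w''(u/\sqrt\eta)+O(\eta).
\end{gathered}
\end{equation}
Legendre duality and its derivatives give
\begin{gather}
 \Psi(\lambda,u)=\min_{\rho>0}\{(1+\lambda)\rho/2+P(\rho,u)-\tfrac12\log\rho\},
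 \label{eq:dual}\\
 \hat\lambda=\frac1\rho-1-2P_\rho,\qquad
 P_{uu}-\frac{P_{\rho u}^2}{P_{\rho\rho}+1/(2\rho^2)}
 =\Psi_{uu}(\hat\lambda,u)\geq-(1-\theta)\chi(\hat\lambda).\label{eq:schur}
\end{gather}
With $n=d-3$, the target is $p\propto e^{-V}$, where
\begin{equation}\label{eq:target}
 V(\xi,\zeta)=\tfrac12(|\xi|^2+\zeta^2)+nP(|\xi|^2/n,\zeta/\sqrt n),
 \qquad\xi\in\R^{n+2},\quad\zeta\in\R .
\end{equation}
We use Laplace's method in the following form.

\begin{lemma}\label{lm:laplace}
Let $F$ be smooth on an open convex subset of $\R^k$, $k\leq3$, with
$D^2F\succeq cI$. Suppose the ball of radius $c$ about its minimizer $u_*$ lies
in the domain, and that $\|D^jF\|\leq C$ there for $j=2,3,4$. Then
$\int e^{-nF}\asymp n^{-k/2}e^{-nF(u_*)}$. The law proportional to $e^{-nF}$ has
mean $u_*+O(1/n)$ and covariance $n^{-1}D^2F(u_*)^{-1}+O(n^{-2})$. The implied
constants depend only on $c$ and $C$.
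\end{lemma}
\begin{proof}
Substitute $u=u_*+z/\sqrt n$. Strong convexity makes the region $|z|>\log n$
negligible to every polynomial order. On its complement,
$e^{-n\{F(u)-F(u_*)\}}$ equals
\[
 e^{-z^\top D^2F(u_*)z/2}
 \Bigl\{1-\frac{D^3F(u_*)[z,z,z]}{6\sqrt n}+O\Bigl(\frac{|z|^4+|z|^6}n\Bigr)\Bigr\}.
\]
The cubic term is odd, so it does not affect the moments of orders zero and two.
\end{proof}

\begin{proposition}\label{prop:extremal}
There are $\eta,C_0>0$, depending only on $L$, such that for $\theta=C_0/n$ and
all large $n$ the target \eqref{eq:target} satisfies $\sL(p)\leq L$. Its
GCR$(r)$ constants depend only on $L$ and $r$.
\end{proposition}
\begin{proof}
We choose $\eta$ first, then $C_0$, then $n$. By \eqref{eq:Psize}, $D^2V$ is
within $O(\sqrt\eta)$ of
$\operatorname{diag}(I,1+(1-\theta)\chi w'')$. Since
$\|\chi\|_\infty<1+\beta(\lambda_+)$, for small $\eta$ we have
\begin{equation}\label{eq:hess}
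 -\beta(\lambda_+)I\preceq D^2V\preceq LI .
\end{equation}
The Cram\'er--Rao bound gives $\Sigma_{\lambda,b}\succeq I/(\lambda+L)$. Hence
the eigenvalues of $D_xv^*$ are at least
\[
 \frac{t-Ls}{t^2+Ls^2}=-1+\frac{t(1+t-Ls)}{t^2+Ls^2}\geq-1-\frac{L-1}2\geq-L .
\]
It remains to prove $\Sigma_{\lambda,b}^{-1}-\lambda I\succeq-\beta(\lambda)I$.
For $\lambda\geq\lambda_+$ this follows from \eqref{eq:hess}, \eqref{eq:bl} and
the monotonicity of $\beta$.

\textit{Step 1: Precision $0\leq\lambda\leq\lambda_-$.}
The law $\Pi_{\lambda,b}$ has density proportional to $e^{-nP}$ with respect to
$\nu=N(b/(1+\lambda),I/(1+\lambda))$. By Anderson's inequality and the
chi-square lower tail, $\nu(|\xi|^2\leq\bar\rho n)\leq e^{-c_1n}$, with $c_1>0$
independent of $\eta$ and $b$. Since $|P|\leq C\eta$, for small $\eta$ we get
$\|e^{-nP}-1\|_{L^2(\nu)}\leq e^{-c_1n/4}$. Applying Cauchy--Schwarz to centered
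linear forms and their squares gives
$\Sigma_{\lambda,b}=I/(1+\lambda)+o(1)$ in operator norm, uniformly. This
suffices because $\beta\geq-1/L>-1$.

\textit{Step 2: Reduction to three variables.}
Let $\lambda_-\leq\lambda\leq\lambda_+$. Rotate $\xi$ so that the tilt acts
only on $\xi_1$ and $\zeta$, and let $\xi_\perp\in\R^{n+1}$ collect the other
coordinates. The vector $(\mu,\varrho,u)=(\xi_1,|\xi_\perp|,\zeta)/\sqrt n$ has
density proportional to $e^{-nF}$, where for some real $b_1,b_2$,
\begin{equation}\label{eq:F}
 F=\tfrac12(1+\lambda)(\mu^2+\varrho^2+u^2)+P(\mu^2+\varrho^2,u)
   -\log\varrho-b_1\mu-b_2u .
\end{equation}
By \eqref{eq:hess} and $\beta(\lambda_+)<\lambda_-$, $F$ is uniformly convex.
From now on $(\mu,\varrho,u)$ denotes its minimizer. Put $\sigma=\varrho^2$ and
$\rho=\mu^2+\sigma$. Stationarity in $\varrho$ reads
\begin{equation}\label{eq:stat}
 1/\sigma=1+\lambda+2P_\rho(\rho,u).
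\end{equation}
So $\varrho$ is bounded away from zero, and Lemma \ref{lm:laplace} applies
uniformly in $\lambda$, $b$ and $\theta$.

By symmetry $\Sigma_{\lambda,b}$ is block diagonal. On $\xi_\perp$ it equals
$\{\sigma+O(1/n)\}I$, which satisfies the required bound by \eqref{eq:stat}.
On $(\xi_1,\zeta)$ its inverse is $\lambda I+\Xi+O(1/n)$, where $\lambda I+\Xi$
is the Hessian of $\min_\varrho F$. Eliminating $\sigma$, and writing
$R=P_{\rho\rho}+1/(2\sigma^2)$, we find
\[
 \Xi=\begin{pmatrix}
 1+2P_\rho+4\mu^2P_{\rho\rho}(1-P_{\rho\rho}/R)&2\mu P_{\rho u}(1-P_{\rho\rho}/R)\\
 2\mu P_{\rho u}(1-P_{\rho\rho}/R)&1+P_{uu}-P_{\rho u}^2/R
 \end{pmatrix}.
\]

\textit{Step 3: The bound $\Xi\succeq\{\theta-\beta(\lambda)\}I$.}
Off the support of $P$ we have $\Xi=I$. On the support, $\sigma\leq\rho<1$, and
$\hat\lambda\in[\lambda_-,\lambda_+]$ when $\eta$ is small. Equations
\eqref{eq:schur} and \eqref{eq:stat} give
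$\lambda-\hat\lambda=1/\sigma-1/\rho\geq\mu^2$. With
$c_0=\min_{[\lambda_-,\lambda_+]}\beta'>0$, it follows that
\[
 \chi(\hat\lambda)\leq1+\beta(\hat\lambda)\leq1+\beta(\lambda)-c_0\mu^2 .
\]
Since $R\geq P_{\rho\rho}+1/(2\rho^2)>0$, \eqref{eq:schur} yields
\[
 \Xi_{22}+\beta(\lambda)-\theta
 \geq1+\beta(\lambda)-\theta-(1-\theta)\chi(\hat\lambda)\geq c_0\mu^2/2 .
\]
By \eqref{eq:Psize}, $\Xi_{11}+\beta(\lambda)-\theta\geq1/2$ and
$\Xi_{12}^2\leq C\eta\mu^2$. The matrix $\Xi+\{\beta(\lambda)-\theta\}I$ is
therefore positive semidefinite for small $\eta$. The $O(1/n)$ error in Step 2
is uniform in $\theta$, so $\theta=C_0/n$ absorbs it for large $C_0$. This proves
$\sL(p)\leq L$.

The three precision ranges also bound $\Sigma_{\lambda,b}$ uniformly over
$\lambda\geq0$. Since $P$ is smooth and compactly supported, the $k$th derivative
of the last term of \eqref{eq:target} is $O(n^{1-k/2})$.
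Corollary \ref{cor:member} gives the assertion about GCR.
\end{proof}

\subsection{Proof of the threshold theorem}
\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Proposition \ref{prop:upper} and \eqref{eq:g} give the upper bound in
\eqref{eq:main}. They also give the upper bounds in \eqref{eq:flow}, because
$\log\sF(A_\#p)\leq\int_0^1\sup_x\|D_xv^A\|\,dt$ and
$\int_0^1\min\{d,(t-t_*)^{-2}\}\,dt\asymp\sqrt d$.

For the lower bounds take $p$ from Proposition \ref{prop:extremal}, and let $A$
divide $\zeta$ by $\kappa$. Let $J$ be a compact interval around $t_*$ on which
$\chi=1+\beta$. For $t\in J$, the posterior at $x=0$ tilts $\xi$ with precision
$\lambda$ and $\zeta$ with precision $\lambda/\kappa^2$. Integrate out
$(\mu,\varrho)$ at fixed $u$ by Lemma \ref{lm:laplace}. The minimum is at
$\mu=0$ and is given by \eqref{eq:dual}. The marginal density of $\zeta$ is thus,
within constant factors, proportional to
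\[
 \exp\{-(1+\lambda/\kappa^2)\zeta^2/2-n\Psi(\lambda,\zeta/\sqrt n)\}.
\]
On $|\zeta|\leq\sqrt{\eta n}$ this is a multiple of
$\exp[-\{g(t)+\theta(1+\beta)\}\zeta^2/2]$. Put
\[
 T^2=\min\bigl[\eta n,\{g(t)_++\theta(1+\beta)\}^{-1}\bigr].
\]
The density on $T/2\leq|\zeta|\leq T$ is at least a constant times its maximum
on $|\zeta|\leq T/2$. Hence $|\zeta|\geq T/2$ with probability bounded below,
and the centered variable $\zeta$ has variance at least $cT^2$.
By \eqref{eq:jac},
\begin{equation}\label{eq:lower}
 \{D_xv^A(t,0)\}_{dd}\geq c\min\{d,g(t)_+^{-1}\}-C,\qquad t\in J .
\end{equation}
Take $t=t_*$, where $g(t_*)=\kappa_L^2/\kappa^2-1$. Together with the trivial
bound $\sL_d\geq\sL(\gamma_d)=1$, which also covers bounded $d$, this proves
\eqref{eq:main}.

By symmetry, the origin is a fixed point of the flow and the last basis vector
is an eigenvector of every $D_xv^A(t,0)$. Therefore
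\[
 \log\sF(A_\#p)\geq\int_0^1\{D_xv^A(t,0)\}_{dd}\,dt .
\]
The integrand is at least $-C$ by Proposition \ref{prop:upper}.
By \eqref{eq:g} and \eqref{eq:lower}, the integral over $J$ is at least of order
$\sqrt d$ if $\kappa=\kappa_L$. If $\kappa>\kappa_L$, then $g<0$ near $t_*$, and
it is at least of order $d$.
\end{proof}

\section{Excess risk of Lipschitz fields}\label{sec:risk}
The target in this section has two blocks. The first block $\xi$ carries a
noisy encoding of the second block $\zeta$ in its fine-scale oscillations.
An isotropic channel reveals $\zeta$ directly before the encoding can be read.
After rescaling, the encoding is read first, and $\zeta$ becomes known abruptly.

\subsection{Construction and regularity}
Fix a large absolute constant $\omega$, let $N=10^4\log(1+8\omega)$, and then
fix a small $\varepsilon>0$. Set $\kappa=10/\varepsilon$,
$n=\lceil\varepsilon^2d/(2N)\rceil$ and $m=d-n$. For large $d$,
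$N\leq\varepsilon^2m/n\leq2N$. There are vectors $a_1,\ldots,a_m\in\R^n$ such that
\begin{align}
 \sum_i(a_i^\top u)^2&\leq64\omega^2(m/n)|u|^2,&&u\in\R^n,\label{eq:a1}\\
 \Bigl|\frac1m\sum_i\cos(a_i^\top u)-e^{-\omega^2|u|^2/(2n)}\Bigr|
 &\leq64\omega\varepsilon,&&|u|\leq4\sqrt n.\label{eq:a2}
\end{align}
To see this, draw them independently from $N(0,\omega^2I/n)$. The matrix with
these rows has expected norm at most $2\omega\sqrt{m/n}$. By symmetrization and
contraction \citep{lt}, the supremum of the left side of \eqref{eq:a2} has
expectation at most $16\omega\sqrt{n/m}\leq16\omega\varepsilon$. By Markov's
inequality each property fails with probability at most $1/4$.

Let $\psi_i(\zeta)=\sin(a_i^\top\zeta)$ and
$k(\zeta,\zeta')=m^{-1}\sum_i\psi_i(\zeta)\psi_i(\zeta')$. For
$|\zeta|,|\zeta'|\leq2\sqrt n$, \eqref{eq:a2} gives
\begin{equation}\label{eq:kernel}
 \Bigl|k(\zeta,\zeta')-\tfrac12e^{-\omega^2|\zeta-\zeta'|^2/(2n)}
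 +\tfrac12e^{-\omega^2|\zeta+\zeta'|^2/(2n)}\Bigr|\leq64\omega\varepsilon .
\end{equation}
Define the even density $p_d$ on $\R^m\times\R^n$ by
\[
 \frac{dp_d}{d\gamma_d}(\xi,\zeta)
 =\prod_{i=1}^m\{1+\varepsilon\sin(\xi_i/\varepsilon)\psi_i(\zeta)\},
\]
and let $A_d(\xi,\zeta)=(\xi,\zeta/\kappa)$. Because the sine is odd, $p_d$ is
normalized, $\zeta\sim\gamma_n$ and $\E|\xi|^2=m$.

\begin{proof}[Proof of Theorem \ref{thm:risk}(a)]
Each derivative of $\log(1+\varepsilon\sin x\sin y)$ is $O(\varepsilon)$. For
$j\geq2$, the $j$th derivative of $\log(dp_d/d\gamma_d)$ along a unit vector
$(e,u)$ is therefore bounded by
\[
 C_j\varepsilon\sum_i(|e_i|/\varepsilon+|a_i^\top u|)^j\leq B_j\varepsilon^{1-j},
\]
where \eqref{eq:a1} shows that $B_j\geq1$ can be chosen to depend only on $j$
and $\omega$. Polarization gives dimension-free bounds on the derivative
tensors. In view of Corollary \ref{cor:member}, we need only bound the tilted
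covariances. For $\lambda\geq B_2/\varepsilon$, \eqref{eq:bl} gives
$\Sigma_{\lambda,b}\preceq I$.

Let $0\leq\lambda\leq B_2/\varepsilon$. Integrating out $\xi$ shows that the
$\zeta$-marginal of $\Pi_{\lambda,b}$ is a Gaussian of precision $1+\lambda$
reweighted by $\prod_i\{1+\varepsilon\sigma_i\psi_i(\zeta)\}$. Here $\sigma_i$
is the mean of $\sin(\xi_i/\varepsilon)$ under a Gaussian of variance
$1/(1+\lambda)$, so
\[
 |\sigma_i|\leq e^{-1/\{2\varepsilon^2(1+\lambda)\}}\leq e^{-1/(4B_2\varepsilon)}.
\]
By \eqref{eq:a1}, the logarithm of the weight has Hessian norm at most
$512\omega^2N\varepsilon^{-1}e^{-1/(4B_2\varepsilon)}$, which is below $1/2$ for
small $\varepsilon$. Hence every $1$-Lipschitz function of $\zeta$ has variance
at most $2$.

Given $\zeta$, the $\xi_i$ are independent. Each has density at most three times
a Gaussian density of variance at most one, so its variance is at most $3$.
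Its conditional mean is a constant plus
$\varepsilon c_i\psi_i(\zeta)/\{1+\varepsilon\sigma_i\psi_i(\zeta)\}$, where
$|c_i|\leq1$ is the Gaussian covariance of $\xi_i$ and $\sin(\xi_i/\varepsilon)$.
By \eqref{eq:a1}, $\zeta\mapsto\E[\xi\mid\zeta]$ has Lipschitz constant
$O(\omega\sqrt N)$. The law of total variance now bounds
$\|\Sigma_{\lambda,b}\|$ independently of $d$. Finally,
$\sL(p_d)\leq2+4\max\{C_{\rm low},H_2\}$.
\end{proof}

\subsection{A gap in the posterior}
From now on $X_t$ is the interpolation for the rescaled target. Observing it is
equivalent to observing $\xi+hZ_1$ and $\zeta+\kappa hZ_2$, where $Z=(Z_1,Z_2)$.
Let $\bar\zeta_t=\E[\zeta\mid X_t]$ and $e(t)=\E|\zeta-\bar\zeta_t|^2/n$. This
function is continuous and nonincreasing, with $e(0)=1$. Let $\zeta'$ be a
conditionally independent copy of $\zeta$ given $X_t$.

\begin{lemma}\label{lm:gap}
As $d\to\infty$, the following hold.
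\begin{enumerate}
\item[(a)] At $\lambda=\varepsilon^{-2}$, $e(t)\leq1/4+o(1)$.
\item[(b)] Uniformly over $\lambda\leq11\varepsilon^{-2}$,
$\PP\{3n/4\leq|\zeta-\zeta'|^2\leq5n/4\}=o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\PP_0$ describe the same experiment, including the copy $\zeta'$, with
$\gamma_d$ in place of $p_d$. Put $G_i=\E_0[\sin(\xi_i/\varepsilon)\mid X_t]$.
Under $\PP_0$ the $G_i$ are independent of one another and of
$(\zeta,\zeta')$. They are centered, bounded by one, and have a common variance
$\tau$. The density of $(\zeta,X_t)$ under $\PP$ relative to $\PP_0$ is
\[
 D(\zeta)=\prod_i\{1+\varepsilon G_i\psi_i(\zeta)\}.
\]

(a) At $\lambda=\varepsilon^{-2}$, under $\PP_0$, $G_i$ is
$e^{-1/\{2(1+\varepsilon^2)\}}$ times the sine of a centered Gaussian with
variance at least one. Thus $\tau\geq e^{-1}(1-e^{-2})/2>1/7$. Under $\PP$ and
given $\zeta$, the statistic $S(u)=m^{-1}\sum_iG_i\psi_i(u)$ is an average of
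independent terms in $[-1,1]$, with mean $\varepsilon\tau k(\zeta,u)$.
By Hoeffding's inequality it deviates from this mean by more than
$\varepsilon\tau/10$ with probability at most $2e^{-Nn/9800}$.

Take a net of the ball $|u|\leq2\sqrt n$ with mesh $\sqrt n/(2\omega)$ and at
most $(1+8\omega)^n$ points. With probability $1-o(1)$, no such deviation occurs
on the net and $\sqrt n/2\leq|\zeta|\leq2\sqrt n$. For large $\omega$ and small
$\varepsilon$, \eqref{eq:kernel} then gives $k(\zeta,u)\geq0.4$ at the nearest
net point, and $k(\zeta,u)\leq0.1$ at net points with $|u-\zeta|\geq\sqrt n/2$.
The maximizer of $S$ over the net is thus within $\sqrt n/2$ of $\zeta$. Its
error is always at most $|\zeta|+2\sqrt n$, so (a) follows.

(b) Let $E$ be the event in (b) intersected with
$\{|\zeta|,|\zeta'|\leq2\sqrt n\}$. The latter event has probability $1-o(1)$.
Under $\PP_0$, $\zeta-\zeta'$ is centered Gaussian with covariance
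$2I/(1+\lambda/\kappa^2)\succeq1.8I$. Hence
$\PP_0(E)\leq\PP(\chi_n^2\leq0.7n)\leq e^{-n/50}$. On $E$, \eqref{eq:kernel} gives
\[
 \E_0[D(\zeta)D(\zeta')\mid\zeta,\zeta']
 \leq e^{\varepsilon^2\tau mk(\zeta,\zeta')}
 \leq\exp\{Nn(e^{-3\omega^2/8}+128\omega\varepsilon)\}\leq e^{n/100},
\]
again for large $\omega$ and small $\varepsilon$. Let
$\bar D=\E_0[D(\zeta)\mid X_t]$, the likelihood ratio of $X_t$. Then
$\PP(\bar D\leq\delta)\leq\delta$, and $(\zeta,\zeta',X_t)$ has density
$D(\zeta)D(\zeta')/\bar D$ relative to $\PP_0$. Consequently
$\PP(E)\leq\delta+e^{-n/100}/\delta$. Take $\delta=e^{-n/200}$.
\end{proof}

\subsection{Proof of the risk bound}
The error of a Lipschitz estimator concentrates and changes slowly with time.
If the estimator were nearly optimal, it would force the distance
$|\zeta-\zeta'|$ into the range excluded by Lemma \ref{lm:gap}(b).

\begin{proof}[Proof of Theorem \ref{thm:risk}(b)]
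Constants below may depend on $\omega$ and $\varepsilon$, but not on $d$, $M$,
or a small number $\eta$ chosen in Step 3. Assume $1\leq M\leq\sqrt{\eta d}$.

\textit{Step 1: A time window.}
By Lemma \ref{lm:gap}(a) there is $t_c$ with $e(t_c)=1/2$ and precision
$\lambda_c\leq\varepsilon^{-2}$. The Gaussian rate--distortion and channel
capacity bounds on mutual information give
$(n/2)\log2\leq I(\zeta;X_{t_c})\leq\lambda_cd/2$. Thus $t_c$ is bounded away
from zero. Let $J=[t_c,t_c+\eta/M]$. For small $\eta$,
Lemma \ref{lm:gap}(b) applies throughout $J$.

The posterior covariance $\Sigma$ in a Gaussian channel satisfies
$\frac{d}{d\lambda}\E\tr\Sigma=-\E\|\Sigma\|_{\rm HS}^2$, where the norm is the
Hilbert--Schmidt norm \citep{eldan}. Since the rescaled target has total variance
at most $d$, it follows that
$\int_J\E\|\Cov(\zeta\mid X_t)\|_{\rm HS}^2\,dt\leq Cd$. Therefore
\begin{equation}\label{eq:orth}
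 \E\{(\zeta-\bar\zeta_t)^\top(\zeta'-\bar\zeta_t)\}^2
 =\E\|\Cov(\zeta\mid X_t)\|_{\rm HS}^2\leq\eta n^2
\end{equation}
outside a subset of $J$ of measure $C/(\eta d)$. For large $d$,
\eqref{eq:orth} thus holds on at least half of $J$.

\textit{Step 2: Concentration of the error.}
Let $f_t(x)$ be $\kappa$ times the second block of $x+sv(t,x)$. It is
$2\kappa M$-Lipschitz. The same formula with $v^*$ gives $\bar\zeta_t$, so
\begin{equation}\label{eq:convert}
 \E|f_t(X_t)-\bar\zeta_t|^2\leq\kappa^2\,\E|v(t,X_t)-v^*(t,X_t)|^2 .
\end{equation}
Suppose the left side is at most $\eta n$ at some $t\in J$ where
\eqref{eq:orth} holds. Put $R=|f_t(X_t)-\zeta|/\sqrt n$. Then
$\E R^2\leq e(t)+\eta\leq1/2+\eta$.

On the other hand, $f_t(tX_{t_c}/t_c)$ estimates $\zeta$ from $X_{t_c}$, and
$tX_{t_c}/t_c-X_t=(t-t_c)Z/t_c$. Hence
\[
 \sqrt{1/2}=\sqrt{e(t_c)}\leq\sqrt{\E R^2}
 +2\kappa M\,\frac{t-t_c}{t_c}\sqrt{d/n}\leq\sqrt{\E R^2}+C\eta .
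\]
By part (a), the flow map of $p_d$ is $e^L$-Lipschitz, and it pushes $\gamma_d$
to $p_d$ \citep[Theorem 4.1]{ghjz}. So $R$ is a $CM/\sqrt n$-Lipschitz function
of a standard Gaussian vector, and $\operatorname{Var}R\leq CM^2/n\leq C\eta$.
These estimates give $\E(R-\sqrt{1/2})^2\leq C\eta$. Replacing $f_t(X_t)$ by
$\bar\zeta_t$, we obtain
\begin{equation}\label{eq:shell}
 \E\bigl(|\zeta-\bar\zeta_t|/\sqrt n-\sqrt{1/2}\bigr)^2\leq C\eta .
\end{equation}

\textit{Step 3: Conclusion.}
The bound \eqref{eq:shell} also holds for $\zeta'$. Expanding
$|\zeta-\zeta'|^2$ about $\bar\zeta_t$ and using \eqref{eq:orth} gives
\[
 \E\bigl||\zeta-\zeta'|^2/n-1\bigr|\leq C\sqrt\eta .
\]
Fix $\eta$ so that the right side is at most $1/8$. The event in
Lemma \ref{lm:gap}(b) then has probability at least $1/2$, which is impossible
for large $d$. The left side of \eqref{eq:convert} therefore exceeds $\eta n$ on
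at least half of $J$. Integrating over time gives
\[
 \mathcal E(v;(A_d)_\#p_d)\geq\frac{\eta^2n}{2\kappa^2M}\geq\frac{cd}M. \qedhere
\]
\end{proof}

\section{Related work}\label{sec:related}
Earlier work on velocity regularity gives conditions on the target that are
sufficient. \citet{benton} and \citet{kunkel} express the Lipschitz constant
through posterior covariances and bound these for particular families.
\citet{ghjz} prove that GCR$(r)$ implies statement (i) of
Theorem \ref{thm:structure}, and verify GCR$(r)$ for $C^r$ perturbations of
strongly convex potentials. Our theorem supplies the converse and identifies
the exact class. Flow maps of this kind were introduced as Lipschitz transports
by \citet{km}. Dimension-free estimates are known for Lipschitz perturbations
of strongly convex potentials \citep{bp}, and \citet{steph} extends the
one-sided estimates to H\"older perturbations. Those hypotheses are preserved by
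well-conditioned linear maps with dimension-free constants, so the instability
in Theorem \ref{thm:threshold} cannot be seen within them.

The closest result to Theorem \ref{thm:threshold} comes from posterior sampling.
\citet{brunahan} show that an auxiliary measure attached to an anisotropic tilt
is strongly log-concave when, in our notation,
$\lambda\sup_b\|\Sigma_{\lambda,b}\|<\kappa^2/(\kappa^2-1)$. The subcritical
bound at intermediate times is their criterion combined with \eqref{eq:bl}.
The underlying Gaussian decomposition is that of \citet{bb}, and related
covariance comparisons appear in \citet{akv}. That an anisotropic tilt can have
variance of order $d$ is familiar from the Curie--Weiss model, whose variance at
criticality is only of order $\sqrt d$ \citep{en}. What we add is the upper bound
$O(d)$ for all regular targets, extremal targets for every $L>1$, and the exact
critical behavior. The evolution of $\Gamma_\lambda$ in \eqref{eq:gamma} is a
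finite-dimensional form of the equation of \citet{wetterich}.

Rescaling has been proposed as a way to improve the conditioning of flow
matching \citep{zhai,ahamed}. Our results describe its worst-case effect.
Abrupt transitions in denoising are known obstacles to diffusion sampling
\citep{ghio}, and \citet{mv} prove failure results for efficiently computable
Lipschitz denoisers under an information--computation gap.
Theorem \ref{thm:risk} needs no computational assumption, and its target is a
fixed rescaling of a law with dimension-free regularity. The proof borrows
random Fourier features \citep{rr}, periodic observation models \citep{szb},
the planted change of measure \citep{aco}, and the principle that a gap in
overlaps obstructs stable procedures \citep{gamarnik}.

\section{Conclusion and discussion}
In fixed dimension, Gaussian-channel regularity describes Zygmund perturbations
of smooth strongly log-concave laws and does not depend on the units of
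measurement. Its constants do. A dimension-free Lipschitz bound $L$ is guaranteed
to survive a map of condition number $\kappa$ exactly when $(L-1)(\kappa-1)<2$.
Beyond that range, regularity has to be checked in the units used for training.

Theorem \ref{thm:risk} uses a large condition number. We do not know whether
the mean-square obstruction begins at $\kappa_L$ or at a larger threshold. The
theorem also concerns the regression risk, and does not by itself bound the
error of the generated law from below.

\end{document}
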